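# Exact Characterizations of Greedy Structures Beyond Linear Objectives and the Best-In Rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Helman, Moret, and Shapiro proved that the best-in greedy algorithm optimizes every linear objective on an accessible set system precisely when the system is a matroid embedding. We extend this theorem to more general objectives and more general algorithms. Let $f$ be any real function on a finite hereditary language of simple words. We prove that the best-in algorithm optimizes $f+w$ for every linear $w$ if and only if the values of $f$ on complete solutions form a valuated matroid and the values compared at each step form a point of its tropical linear space. The case $f=0$ is the earlier theorem. We then admit all adaptive priority algorithms, which see one weight at a time and decide irrevocably. Such an algorithm can maximize a set function under all linear perturbations if and only if the function is a valuated Δ-matroid. For any other function, randomization cannot raise the worst-case probability of success above $1/2$, and this constant is best possible. Finally, for linear objectives on accessible set systems, we determine when some priority algorithm is optimal and when some deterministic rule that only adds elements is optimal.

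## 1 Introduction

An exact description of the problems solved by greedy methods depends on two choices: the class of objectives and the meaning of "greedy." Rado [18], Gale [11], and Edmonds [10] treated linear objectives and the best-in rule on hereditary set systems, and Korte and Lovász [14] treated them on greedoids. Helman, Moret, and Shapiro [13] settled all accessible set systems and hereditary languages by introducing matroid embeddings. Their main theorem still concerns linear objectives and one selection rule.

Several results go beyond linear objectives. Dress and Wenzel [8] characterized valuated matroids by the optimality of one particular exchange algorithm under all linear perturbations. Dress and Terhalle [7] studied the best-in rule under such perturbations, but required every partial solution to be optimal for its size, which excludes even Prim's algorithm. Szeszlér [21] gave sufficient conditions for arbitrary objectives on greedoids.

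Other results change the rule. Bouchet [3] and Chandrasekaran and Kabadi [4] characterized Δ-matroids by a greedy algorithm that both accepts and rejects elements, and Dress and Wenzel [9] treated valuated even Δ-matroids. Each of these theorems fixes its algorithm in advance, and so leaves open whether a different greedy rule could solve more problems. The priority algorithms of Borodin, Nielsen, and Rackoff [2], randomized by Angelopoulos and Borodin [1], provide the standard model in which to ask that question.

We give three exact characterizations:

1. of the hereditary languages and objectives $f$, possibly nonlinear and order-dependent, for which the best-in algorithm optimizes every linear perturbation of $f$ (Theorem 1);
2. of the set functions whose linear perturbations can all be optimized by some priority algorithm, deterministically or with probability at least a constant $p>1/2$, including the cases where the weights are positive, confined to open intervals, or ordered by a poset (Theorem 2); and
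3. of the accessible set systems on which all linear objectives can be optimized by some priority algorithm (Theorem 3), or by some deterministic rule that only adds elements (Theorem 4).

The first contains the main theorem of [13] as the case $f=0$. The second gives an algorithmic meaning to the valuated Δ-matroids recently defined by Cheung, Chin, Liu, and Vinzant [5]. The third separates the part of a matroid embedding that every greedy method needs from the part that serves the best-in rule. We make no claims about running time.

The paper has four parts. We first fix terminology and prove two geometric lemmas. We then introduce valuated matroid embeddings and prove Theorem 1. The third part treats priority algorithms, and the fourth returns to accessible set systems. We close with some open questions.

## 2 Preliminaries

Throughout, $S$ is a finite set. We write $X+x$ and $X-x$ for the addition and removal of an element, and $\chi_X$ for the incidence vector of $X$. For a weight assignment $w\in\mathbb R^S$, we put $w(X)=\sum_{x\in X}w(x)$. We assume the elementary facts about matroids, circuits, and cocircuits.

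A *hereditary language* $\mathcal L$ is a non-empty, prefix-closed collection of words over $S$ without repeated letters. For $\alpha\in\mathcal L$, let $s(\alpha)$ be its set of letters and let $ext(\alpha)=\{x\mid \alpha x\in\mathcal L\}$. The word $\alpha$ is *basic* if $ext(\alpha)=\emptyset$. An *objective* is any function $f\colon\mathcal L\to\mathbb R$; we give it the value $-\infty$ on words outside $\mathcal L$. Its *perturbation* by $w$ is
$$f_w(\alpha)=f(\alpha)+w(s(\alpha)).$$
The *best-in algorithm* starts from the empty word and, while its word $\alpha$ is not basic, appends a letter $x$ that maximizes $f_w(\alpha x)$. A word is *greedy* if it can arise in this way under some breaking of ties. A basic word is *optimal* if it maximizes $f_w$ among basic words.

A set system $(S,\mathcal C)$ is *accessible* if $\emptyset\in\mathcal C$ and each non-empty $X\in\mathcal C$ has an element $x$ with $X-x\in\mathcal C$. The members of $\mathcal C$ are *feasible*, the maximal ones are *bases*, and their subsets form the *hereditary closure*. We put $ext(X)=\{x\notin X\mid X+x\in\mathcal C\}$. The *language of* $(S,\mathcal C)$ consists of the words without repeated letters all of whose prefixes spell feasible sets.

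A *valuation* is a function $\omega\colon 2^S\to\mathbb R\cup\{-\infty\}$ that is finite somewhere. The sets of finite value are its *solutions*. Put $\omega_w(B)=\omega(B)+w(B)$, and let $Opt(w)$ be the collection of solutions that maximize $\omega_w$. We use two simple facts without further comment:

- $Opt(w')\subseteq Opt(w)$ for all $w'$ sufficiently close to $w$.
- Any $B\in Opt(w)$ is the only optimum for $w+\epsilon(\chi_B-\chi_{S-B})$ when $\epsilon>0$.

A valuation is a *valuated matroid* [8] if its solutions have a common size, its *rank*, and it obeys:

*(exchange axiom)* For all solutions $B,B'$ and all $x\in B-B'$, there is $y\in B'-B$ with $\omega(B)+\omega(B')\le\omega(B-x+y)+\omega(B'+x-y)$.

Its solutions are then the bases of a matroid, and we call them bases as well.

Let $W\subseteq\mathbb R^S$. Two distinct solutions $B,B'$ form an *edge on* $W$ if $Opt(w)=\{B,B'\}$ for some $w\in W$. The *length* of the edge is $|B\mathbin{\triangle}B'|$, and the edge is a *swap* if $|B-B'|=|B'-B|=1$. A valuation with no edge of length greater than two on $\mathbb R^S$ is a *valuated Δ-matroid*; up to sign, this is the definition of [5].

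The next lemma is the usual parametric argument.

**Lemma 1.** Let $W$ be open and convex, let $u,v\in W$ have $Opt(u)=\{A\}$ and $Opt(v)=\{B\}$, and put $d=v-u$. There are solutions $A=B_0,\ldots,B_m=B$ such that each pair $B_j,B_{j+1}$ is an edge on $W$ and $d(B_j)<d(B_{j+1})$. □

**Proof:** Three distinct $0/1$ vectors are never collinear, so the weights at which three given solutions have equal value form an affine subspace of codimension two. Consider the vectors $z$ for which the line $u+z+\mathbb Rd$ meets such a subspace, or for which two solutions have equal value at $u+z$. These vectors lie in finitely many hyperplanes. Choose $z$ outside those hyperplanes, so small that $u+z$ and $v+z$ lie in $W$ and have the same optima as $u$ and $v$.

Along the segment from $u+z$ to $v+z$, the value of each solution $X$ is an affine function of slope $d(X)$. These functions are distinct, and no three agree at a point. The successive pieces of their upper envelope give the required sequence.

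*Q.E.D.*

The following criterion is known [12, 15, 19]. We include a short proof.

**Lemma 2.** If every edge of $\omega$ on $\mathbb R^S$ is a swap, then $\omega$ is a valuated matroid. □

**Proof:** Each solution is the only optimum for some weights, so by Lemma 1 all solutions have the same size. Suppose that exchange fails for $B,B',x$. For each $y\in B'-B$ we can then choose a real number $c(y)$ with
$$\omega(B-x+y)+c(y)<\omega(B),\qquad \omega(B'+x-y)-c(y)<\omega(B').$$
Put $P=B-B'-x$. Let $u$ equal $0$ at $x$, $c$ on $B'-B$, $t$ on $P$, $t'$ on $B\cap B'$, and $-t'$ outside $B\cup B'$, where $t$ is large and $t'$ is much larger. Let $v=u-2t\chi_P$.

Every optimum for $u$ or $v$ lies between $B\cap B'$ and $B\cup B'$. An optimum for $u$ contains $P$, so it is $B$ or some $B-x+y$. An optimum for $v$ avoids $P$, so it is $B'$ or some $B'+x-y$. The choice of $c$ now gives $Opt(u)=\{B\}$ and $Opt(v)=\{B'\}$. By Lemma 1, we can pass from $B$ to $B'$ by swaps, each of which removes an element of $P$. Thus $x$ is never removed, although $x\notin B'$.

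*Q.E.D.*

## 3 An Exact Characterization for Perturbed Objectives

Let $\omega$ be a valuated matroid. A *cocircuit vector* of $\omega$ is a function on $S$ of the form
$$y\mapsto c+\omega(I+y),$$
where $c$ is real and $I$ is a basis with one element removed. Its value on $I$ is $-\infty$. The elements at which it is finite form a cocircuit of the underlying matroid, and every cocircuit arises in this way. A *covector* is the pointwise maximum of a non-empty finite family of cocircuit vectors. Covectors are the points of the tropical linear space of $\omega$ [16, 19], but we need only the definition.

Two axioms tie a language $\mathcal L$ and an objective $f$ to $\omega$:

*(basis axiom)* $f(\beta)=\omega(s(\beta))$ for every basic word $\beta$.

*(covector axiom)* For every non-basic $\alpha\in\mathcal L$, the function $y\mapsto f(\alpha y)$ is a covector of $\omega$.

**Definition 1.** The pair $(\mathcal L,f)$ is a *valuated matroid embedding* if it obeys both axioms for some valuated matroid $\omega$. □

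**Example 1.** Let $\mathcal L$ consist of all words of at most two distinct letters from $\{a,b,c\}$. Let $f(ab)=f(ba)=1$, and let $f$ vanish on the other words. The language is that of a matroid, and the basic words define a valuated matroid. Up to constants, its cocircuit vectors are
$$(-\infty,1,0),\qquad(1,-\infty,0),\qquad(0,0,-\infty).$$
The vector $(0,0,0)$ compared at the first step is not a covector. Accordingly, the best-in algorithm fails when $w(c)$ slightly exceeds $w(a)=w(b)$. Changing $f(c)$ to any number at most $-1$ produces a valuated matroid embedding. □

**Theorem 1.** For a hereditary language $\mathcal L$ and any objective $f$ on it, the following statements are equivalent:

1. For every positive $w$, some greedy basic word under $f_w$ is optimal.
2. $(\mathcal L,f)$ is a valuated matroid embedding.
3. For every $w$, each greedy basic word under $f_w$ is optimal, and each optimal basic word has the same letters as some greedy basic word.
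4. For every positive $w$, all greedy basic words under $f_w$ have the same value.

When they hold, the bases of $\omega$ in Definition 1 are exactly the sets spelled by basic words. □

**Proof:** For $\alpha\in\mathcal L$, let $K(\alpha)$ be the set of weights for which $\alpha$ is greedy. It is defined by inequalities of the form $w(x)-w(y)\ge c$ with $x\ne y$. Let $K^\circ(\alpha)$ be defined by the corresponding strict inequalities. Both sets are unchanged by adding a constant to all weights.

Any weights on $S-s(\alpha)$ extend to a member of $K^\circ(\alpha)$: assign weights to the letters of $\alpha$ from last to first, making each large enough. Hence $K^\circ(\alpha)$ contains positive weights, and its closure is $K(\alpha)$.

A *tie hyperplane* is a set $\{w\mid f_w(\alpha x)=f_w(\alpha y)\}$, where $x,y\in ext(\alpha)$ are distinct. Off the finitely many tie hyperplanes, the greedy basic word is unique and locally constant.

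The implication $(3)\Longrightarrow(4)$ is immediate. We prove the other three in the cycle.

$(1)\Longrightarrow(2)$ Let $\beta$ be basic and let $w\in K^\circ(\beta)$. For all large $t$, the weights $w+t\chi_S$ are positive and $\beta$ is their only greedy basic word, so $\beta$ is optimal for them. Letting $t$ grow shows that no basic word is longer than $\beta$. Thus all basic words have the same length, and adding a constant to the weights does not affect optimality. It follows that $\beta$ is optimal on $K^\circ(\beta)$, and by continuity on $K(\beta)$. In other words, greedy basic words are optimal for every $w$.

Since each basic word is optimal for some weights, basic words with the same letters have the same value of $f$. Define $\omega(s(\beta))=f(\beta)$ for basic $\beta$, and put $\omega=-\infty$ on all other sets.

Suppose that $Opt(w)=\{B,B'\}$ is an edge, and let $H$ be the hyperplane on which $B$ and $B'$ have equal value. Near $w$, the only optimum is $B$ on one side of $H$ and $B'$ on the other. If $H$ were not a tie hyperplane, some point of $H$ near $w$ would lie on no tie hyperplane. A single word would then be greedy, hence optimal, on both sides, which is impossible. So $\chi_B-\chi_{B'}$ is a multiple of some $\chi_x-\chi_y$, and the edge is a swap. By Lemma 2, $\omega$ is a valuated matroid.

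For the covector axiom, let $\alpha$ be non-basic, put $g(y)=f(\alpha y)$, and fix $x\in ext(\alpha)$. Choose $t$ greater than $|g(x)|$ plus the largest difference between finite values of $\omega$. Set $w=-g$ on $ext(\alpha)$ and $w=t$ on $S-s(\alpha)-ext(\alpha)$, and extend $w$ to a member of $K(\alpha)$. All extensions of $\alpha$ now tie, so $\alpha x$ is a prefix of a greedy basic word. Let $B\in Opt(w)$ be the set of letters of that word, put $I=B-x$, and consider the cocircuit vector
$$g_x(y)=g(x)-\omega(B)+\omega(I+y).$$
We have $g_x(x)=g(x)$, and $g_x=-\infty$ on $I$, which contains $s(\alpha)$. For $y\notin I$, the optimality of $B$ gives $g_x(y)\le-w(y)$. If $y\in ext(\alpha)$, this says $g_x(y)\le g(y)$. Otherwise it says $g_x(y)\le-t$, which forces $g_x(y)=-\infty$. Thus $g_x\le g$ everywhere, and $g=\max_{x\in ext(\alpha)}g_x$ is a covector.

$(2)\Longrightarrow(3)$ Let $x\in ext(\alpha)$, and let $B$ be a basis of $\omega$ with $x\notin B$. We claim that some $y\in B\cap ext(\alpha)$ satisfies
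$$\omega(B)+f(\alpha x)\le\omega(B+x-y)+f(\alpha y).\tag{A}$$
Indeed, some cocircuit vector $c+\omega(I+\cdot)$ is at most $f(\alpha\,\cdot)$ everywhere and equals it at $x$. Then $I+x$ is a basis, and the exchange axiom provides $y\in B$ with
$$\omega(I+x)+\omega(B)\le\omega(I+y)+\omega(B+x-y).$$
Adding $c$ gives (A). Its left side is finite, so $y\in ext(\alpha)$ and $B+x-y$ is a basis. Since the weights on the two sides agree, (A) also holds for $\omega_w$ and $f_w$.

Now let $\alpha$ be non-basic with $s(\alpha)\subseteq B\in Opt(w)$, and let $x$ be a best extension of $\alpha$. If $x\notin B$, each term on the left of the weighted form of (A) is at least the corresponding term on the right, so both pairs are equal. Whether or not $x\in B$, we conclude that:

- (i) $s(\alpha x)$ lies in a member of $Opt(w)$, namely $B$ or $B+x-y$; and
- (ii) some best extension of $\alpha$, namely $x$ or $y$, lies in $B$.

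By (i) and induction, the letters of a greedy basic word lie in a member of $Opt(w)$. By the basis axiom they equal that member, and the word is optimal. Consequently every optimal basic word spells a member of $Opt(w)$. By (ii) and induction, every member of $Opt(w)$ is spelled by a greedy basic word. This proves (3). It also proves the last assertion of the theorem, since each basis of $\omega$ is optimal for some $w$.

$(4)\Longrightarrow(1)$ We use a wall-crossing argument of the kind familiar from generalized permutohedra [17]. For positive $w$, let $G(w)$ be the common value of the greedy basic words. It equals $f_w(\beta)$ on the positive part of each of the finitely many closed sets $K(\beta)$ with $\beta$ basic, so $G$ is continuous.

Consider a positive point on exactly one tie hyperplane $H$, with equation $w(x)-w(y)=c$. In a small ball about this point, the greedy basic word is a fixed word $\beta$ where $w(x)-w(y)>c$, and a fixed word $\gamma$ on the other side. Both are greedy on the part of $H$ in the ball. By (4), there is therefore a constant $\kappa$ with
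$$f_w(\beta)-f_w(\gamma)=\kappa\,\bigl(w(x)-w(y)-c\bigr).$$
If $\beta\ne\gamma$, the letters at which they first differ tie throughout that part of $H$. These letters must be $x$ and $y$, with $\beta$ taking $x$. Comparing coefficients of $w(x)$ gives $\kappa\ge0$. In either case, $G$ equals $\max\{f_w(\beta),f_w(\gamma)\}$ on the ball and is convex there.

Hence $G$ is convex on every segment of positive weights that avoids the pairwise intersections of tie hyperplanes. These intersections have codimension two, so every segment has arbitrarily small translates that avoid them. By continuity, $G$ is convex on all positive weights.

For each basic $\beta$, the convex function $G$ agrees with the affine function $w\mapsto f_w(\beta)$ on a non-empty open set. It follows that $G(w)\ge f_w(\beta)$ for all positive $w$, which proves (1).

*Q.E.D.*

When $f=0$, the covector axiom says that each non-empty $ext(\alpha)$ is a union of cocircuits. This condition has antecedents in Dawson's cocircuit algorithm [6] and in the theory of greedoids [14]. Statement (1) becomes the first statement of Theorem 4 of [13], so $(\mathcal L,0)$ is a valuated matroid embedding exactly when $\mathcal L$ is a matroid embedding. For the language of an accessible set system, (1) and (3) become the two optimality statements of Theorem 1 of [13]. Statement (4) adds to that theorem even when $f=0$: if the breaking of ties never changes the value of the answer, then the answer is always optimal.

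The axioms also describe how to build every such structure. Take a valuated matroid $\omega$ of rank $r\ge1$ and start from the empty word. At each word $\alpha$ of length less than $r-1$, choose as $f(\alpha\,\cdot)$ any covector that is $-\infty$ on $s(\alpha)$. At length $r-1$, take $\omega(s(\alpha)+\cdot)$. By (A), each word so obtained lies inside a basis, and hence a suitable covector always exists. The algorithm of Dress and Wenzel [8] is one such choice: it fixes a basis $\{e_1,\ldots,e_r\}$ and uses $f(x_1\ldots x_i)=\omega(\{x_1,\ldots,x_i,e_{i+1},\ldots,e_r\})$.

**Example 2.** Let $A$ be a matrix of full row rank, with columns indexed by $S$, over a field with a non-Archimedean absolute value. Perform Gaussian elimination, selecting the next unused row by any rule that depends on the pivot columns chosen so far. Let $\mathcal L$ consist of the possible sequences of pivot columns, and let $f$ be the sum of $\log|a|$ over the pivots $a$. A basic word $\beta$ has value $\log|\det A_{s(\beta)}|$. Expanding any maximal minor of the eliminated matrix and applying the ultrametric inequality shows that greedy basic words are optimal for every $w$. Thus $(\mathcal L,f)$ is a valuated matroid embedding, although $f$ may be nonlinear and may depend on the order of the letters. □

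## 4 Other Classes of Greedy Algorithms

### 4.1 Priority Algorithms

We now fix a valuation $\omega$ and a set $W$ of possible weights, and allow the algorithm to vary. An *item* is a pair in $S\times\mathbb R$. The items *of* $w$ are the pairs $(x,w(x))$.

**Definition 2.** A deterministic *priority algorithm* [2] knows $\omega$ and $W$ and runs for $|S|$ rounds. In each round it

- chooses a total order on all items, as any function of the items received so far;
- receives the first item of $w$, in that order, that it has not yet received; and
- irrevocably accepts or rejects the element of that item.

It *succeeds* on $w$ if the accepted elements form a member of $Opt(w)$. An algorithm with *delay* $k$ may postpone decisions, provided that at most $k$ received elements are undecided after each round and none after the last. A *randomized* algorithm is a probability distribution over deterministic ones. Unless stated otherwise, the delay is zero. □

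A long edge defeats all of these algorithms. The proof below rests on Hilbert's inequality, which has also been used to bound the discrepancy of the greater-than function in communication complexity [20].

**Lemma 3.** Let $W$ be open, and suppose that $\omega$ has an edge of length $m\ge k+3$ on $W$. For every $\delta>0$ and every randomized priority algorithm with delay $k$, there is $w\in W$ on which the algorithm succeeds with probability less than $1/2+\delta$. □

**Proof:** By averaging, it suffices to give a finitely supported distribution on $W$ on which every deterministic algorithm with delay $k$ succeeds with probability less than $1/2+\delta$.

Let $Opt(w_0)=\{B,B'\}$, where $w_0\in W$ and $D=B\mathbin{\triangle}B'$ has $m$ elements. Put $\sigma_x=1$ on $B-B'$ and $\sigma_x=-1$ on $B'-B$. Let $N$ be a large multiple of $2m$. For $z\in\{-N,\ldots,N\}^D$, define
$$w_z=w_0+\epsilon\sum_{x\in D}\sigma_x\Bigl(z_x+\frac1{2m}\Bigr)\chi_x,\qquad \ell(z)=\frac12+\sum_{x\in D}z_x.$$
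Choose $\epsilon>0$ so small that every $w_z$ lies in $W$ and has $Opt(w_z)\subseteq\{B,B'\}$. Under $w_z$, the value of $B$ minus that of $B'$ is $\epsilon\ell(z)\ne0$. The only optimum is therefore $B$ when $\ell(z)>0$, and $B'$ when $\ell(z)<0$.

Give $z$ the probability $1/(Z|\ell(z)|)$, where $Z=\sum_z1/|\ell(z)|$. Whenever $m-1$ designated coordinates have absolute value at most $N/(2m)$, the remaining coordinate can make $\sum z_x$ equal any of $0,\ldots,N/2$. Hence
$$Z\ge(N/m)^{m-1}\sum_{j=0}^{N/2}\frac1{j+1/2}\ge(N/m)^{m-1}\ln N.$$

Run a deterministic algorithm to the end of the round in which it has received $m-2$ elements of $D$. Call the sequence of items received up to then its *transcript*. Since $m-2>k$, some element of $D$ has been decided. Take the earliest received among these. Its decision is consistent with exactly one of $B$ and $B'$; put $h(z)=1$ in the first case and $h(z)=-1$ in the second. The value $h(z)$ depends only on the transcript. Success requires $h(z)$ to be the sign of $\ell(z)$, so its probability is at most
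$$\frac12+\frac1{2Z}\sum_z\frac{h(z)}{\ell(z)}.\tag{B}$$

We group the vectors $z$ by transcript. A transcript is determined by the set $J$ of its $m-2$ elements of $D$ and by the values of $z$ on $J$. Indeed, we can replay it by offering the algorithm only these items and the fixed items outside $D$. There are thus at most $\binom m2(2N+1)^{m-2}$ transcripts.

Given a transcript, each of the two elements of $D-J$ is subject to a separate condition: in every round, its item must follow the item received. The corresponding vectors $z$ are therefore fixed on $J$ and range over a product $A\times A'$ in the other two coordinates. Put $c=\sum_{x\in J}z_x$ and $P_A(\theta)=\sum_{a\in A}e^{ia\theta}$. For every integer $n$,
$$\int_0^{2\pi}e^{i(n+1/2)\theta}\,d\theta=\frac{2i}{n+1/2}.$$
The Cauchy–Schwarz inequality and Parseval's identity now give
$$\Bigl|\sum_{a\in A,\;b\in A'}\frac1{a+b+c+1/2}\Bigr|\le\frac12\int_0^{2\pi}|P_A|\,|P_{A'}|\,d\theta\le\pi\sqrt{|A|\,|A'|}\le\pi(2N+1).$$
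Summing over transcripts, we find that (B) is at most
$$\frac12+\frac{\pi\binom m2(2N+1)^{m-1}}{2Z}\le\frac12+\frac{m^2(3m)^{m-1}}{\ln N}.$$
This is less than $1/2+\delta$ when $N$ is large enough.

*Q.E.D.*

### 4.2 An Exact Characterization for Priority Algorithms

For algorithms without delay, long edges are the only obstruction. This remains true under the common restrictions on weights.

**Definition 3.** A set $W\subseteq\mathbb R^S$ is *octagonal* if it is non-empty and is defined by finitely many strict inequalities of the forms $\pm w(x)<c$ and $\pm w(x)\pm w(y)<c$, with $x\ne y$. □

Examples are the set of all weights, the set of positive weights, any product of open intervals, and the set of weights strictly decreasing along a partial order.

Deleting a coordinate $x$ projects an octagonal set onto an octagonal set. Indeed, each inequality involving $w(x)$ bounds it by an expression $c$ or $c\pm w(y)$. Comparing a lower bound with an upper bound gives, after halving if necessary, either an inequality of the permitted kind or a true inequality between constants.

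For $x\in S$ and $\sigma=\pm1$, say that a set *agrees with* $(x,\sigma)$ if it contains $x$ when $\sigma=1$ and omits $x$ when $\sigma=-1$. Say that $(x,\sigma)$ *dominates* a vector $d$ if $\sigma d(x)>0$ and $\sigma d(x)>|d(y)|$ for all $y\ne x$.

**Lemma 4.** Let $W$ be octagonal. Suppose that $\omega$ has no edge of length greater than two on $W$, and that each element belongs to some but not all solutions. There is a vector $v$ such that, whenever $w\in W$ and $(x,\sigma)$ dominates $w-v$, every member of $Opt(w)$ agrees with $(x,\sigma)$. □

**Proof:** Let $q(x)\in(0,1)$ be the fraction of solutions that contain $x$, and put
$$\Phi(w)=\max_B\omega_w(B)-\sum_{x\in S}q(x)w(x).$$
This convex, piecewise linear function is bounded below by the average of $\omega$ over the solutions. It therefore attains a minimum on the polyhedron $\overline W$, the closure of $W$. Let $v$ be a minimizer.

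Suppose that $w\in W$ and that $(x,\sigma)$ dominates $w-v$. We claim that $v'=v+\epsilon\sigma\chi_x$ lies in $\overline W$ for all small $\epsilon>0$. Otherwise some defining inequality $a\cdot w<c$ has $a\cdot v=c$ and $a(x)=\sigma$. The vector $a$ has at most one other non-zero entry, equal to $\pm1$. Domination then gives $a\cdot(w-v)>0$, contrary to $w\in W$.

For small $\epsilon$ we also have $Opt(v')\subseteq Opt(v)$. Each $A\in Opt(v')$ therefore satisfies
$$0\le\Phi(v')-\Phi(v)=\epsilon\sigma\bigl(\chi_A(x)-q(x)\bigr),$$
and so agrees with $(x,\sigma)$.

Suppose that some $B\in Opt(w)$ disagrees. Choose $u\in W$ near $v'$ with a single optimum, which must agree. Choose $u'\in W$ near $w$ with $Opt(u')=\{B\}$. If $\epsilon$ and these perturbations are small enough, $(x,\sigma)$ dominates $d=u'-u$. Lemma 1 then yields an edge on $W$ from an agreeing solution $B_j$ to a disagreeing solution $B_{j+1}$, with $d(B_{j+1})-d(B_j)>0$. Since the edge has length at most two, this difference is $-\sigma d(x)$ plus at most one term $\pm d(y)$ with $y\ne x$. By domination it is negative, a contradiction.

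*Q.E.D.*

**Theorem 2.** For a valuation $\omega$ and an octagonal set $W$, the following statements are equivalent:

1. For some $p>1/2$, a randomized priority algorithm succeeds with probability at least $p$ on every $w\in W$.
2. $\omega$ has no edge of length greater than two on $W$.
3. A deterministic priority algorithm succeeds on every $w\in W$.

For $W=\mathbb R^S$, they hold exactly when $\omega$ is a valuated Δ-matroid. □

**Proof:** The implication $(3)\Longrightarrow(1)$ is clear, and $(1)\Longrightarrow(2)$ is Lemma 3 with $k=0$. We prove $(2)\Longrightarrow(3)$ by induction on $|S|$, the empty case being trivial.

Let $\omega^{x,\sigma}$ be the function on subsets of $S-x$ given by $X\mapsto\omega(X+x)$ if $\sigma=1$, and by $X\mapsto\omega(X)$ if $\sigma=-1$. Say that an octagonal set $U\subseteq W$ *forces* $(x,\sigma)$ if every optimum at every point of $U$ agrees with $(x,\sigma)$. In that case, the optima of $\omega^{x,\sigma}$ at the projection of $u\in U$ are the members of $Opt(u)$ with $x$ deleted. So $\omega^{x,\sigma}$ satisfies (2) on the projection of $U$, and induction provides an algorithm for it there.

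If some element $x$ lies in all solutions or in none, then $W$ itself forces the decision on $x$. The algorithm places the items of $x$ first, makes that decision, and continues by induction.

Otherwise take $v$ from Lemma 4. Order the items $(x,t)$ by decreasing $|t-v(x)|$, breaking ties arbitrarily. On receiving $(x,w(x))$, accept $x$ and put $\sigma=1$ if $w(x)\ge v(x)$; otherwise reject $x$ and put $\sigma=-1$. Let
$$U=\{u\in W\mid (x,\sigma)\text{ dominates }u-v\}.$$
This set depends only on $x$ and $\sigma$, and it contains $w+\epsilon\sigma\chi_x$ for all small $\epsilon>0$. Hence it is octagonal, and its projection contains the unseen part of $w$. It forces $(x,\sigma)$ by Lemma 4. The algorithm provided by induction therefore completes our decision to a solution that is best among those agreeing with $(x,\sigma)$. Since $Opt(w+\epsilon\sigma\chi_x)\subseteq Opt(w)$ for small $\epsilon$, some member of $Opt(w)$ agrees with $(x,\sigma)$, and the solution found is optimal.

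*Q.E.D.*

**Example 3.** Let the only solutions be $\{a\}$ and $\{b,c\}$, both of value zero. They form an edge of length three, yet a coin toss succeeds with probability at least $1/2$ on every input. The condition $p>1/2$ cannot be relaxed.

The length $k+3$ in Lemma 3 is also best possible. Suppose that there are just two solutions and that they differ in $k+2$ elements. An algorithm with delay $k$ can first read $k$ of these elements without deciding them. The choice between the two solutions is then a problem on two elements, to which Theorem 2 applies, and its first decision settles all the others. □

Suppose that all solutions have the same size and that $W=\mathbb R^S$. Then statement (2) and Lemma 2 make $\omega$ a valuated matroid, and the construction in Section 3 gives it an embedding. Thus every such problem that a randomized priority algorithm can solve is already solved by the best-in rule on a valuated matroid embedding.

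## 5 Exact Characterizations for Accessible Set Systems

We return to the problem of [13]: finding a basis of maximum weight in an accessible set system. Of the three conditions that define a matroid embedding there, the condition on the hereditary closure is the one that no priority algorithm can avoid.

**Theorem 3.** For an accessible set system $(S,\mathcal C)$, the following statements are equivalent:

1. For some $p>1/2$, a randomized priority algorithm finds a basis of maximum weight with probability at least $p$ for every positive $w$.
2. The hereditary closure of $(S,\mathcal C)$ is a matroid.
3. A deterministic priority algorithm, whose accepted set is feasible after every round, finds a basis of maximum weight for every $w$. □

**Proof:** Clearly (3) implies (1).

$(1)\Longrightarrow(2)$ Let $\omega$ be $0$ on the bases and $-\infty$ elsewhere. By Theorem 2, its edges on the positive weights have length at most two. No basis contains another, so these edges are swaps. For the same reason, each basis $B$ is the only optimum for $\chi_B$, and hence for nearby positive weights. Lemma 1 now shows that all bases have the same size. Adding a constant to the weights therefore preserves optima, so every edge on $\mathbb R^S$ is a swap. Lemma 2 gives (2).

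$(2)\Longrightarrow(3)$ We use the classical circuit rule. Let $R$ be the set of elements not yet rejected. While $R$ contains a circuit of the matroid, choose one, place its items first in order of increasing weight, and reject the element $x$ received. If an optimal basis inside $R$ contains $x$, then another element of the circuit, of no smaller weight, can replace $x$. So $R$ always contains an optimal basis, and it equals that basis once no circuit remains. By accessibility, we can then request and accept the elements of $R$ in an order whose prefixes are all feasible.

*Q.E.D.*

Between the best-in algorithm and general priority algorithms lie the rules that rank candidates freely but can only add elements.

**Definition 4.** A *selection rule* on $(S,\mathcal C)$ is a deterministic procedure that starts with $X=\emptyset$. While $ext(X)\ne\emptyset$, it chooses a total order on $ext(X)\times\mathbb R$, as any function of the items received so far. It then receives the first item of $w$ in that order and adds its element to $X$. □

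The next theorem shows that such a rule can succeed only if the best-in rule succeeds after some of its options are removed.

**Theorem 4.** For an accessible set system $(S,\mathcal C)$, the following statements are equivalent:

1. Some selection rule finds a basis of maximum weight for every positive $w$.
2. The language of $(S,\mathcal C)$ has a sublanguage that is a matroid embedding and whose basic words spell exactly the bases of $(S,\mathcal C)$.
3. Some selection rule finds a basis of maximum weight for every $w$. □

**Proof:** The best-in algorithm on the sublanguage is a selection rule, so $(2)\Longrightarrow(3)$ follows from Theorem 1. Since $(3)\Longrightarrow(1)$ is clear, only one implication remains.

$(1)\Longrightarrow(2)$ A selection rule becomes a priority algorithm if it places all other items last and rejects the leftover elements at the end. By Theorem 3, the hereditary closure is a matroid $M$, say of rank $r$.

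Define *good* feasible sets by downward induction on size. Every basis is good. Any other feasible set $X$ is good if
$$\Gamma(X)=\{y\in ext(X)\mid X+y\text{ is good}\}$$
contains a cocircuit of $M$. The remaining feasible sets are *bad*.

Suppose that $\emptyset$ is good. Choose one such cocircuit for each good non-basis $X$, and build a language in which these cocircuits are the sets of extensions. With $f=0$, this language obeys the basis and covector axioms for $M$. By Theorem 1 its basic words spell all the bases, so (2) holds.

Suppose instead that $\emptyset$ is bad. Fix the weight $1$ on each coloop of $M$, that is, on each element common to all bases. Call an element *free* if it is not a coloop and has not yet been chosen. We prove the following claim for $i=0,\ldots,r$, where $t=2(r-i)+1$:

> There is a bad set $X$ of size $i$, with fixed positive weights on its elements, such that the rule builds $X$ in its first $i$ steps, always receiving the same sequence of items, whenever the free elements have weights in $\{1,\ldots,t\}$.

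The claim holds for $i=0$. For $i=r$ it is a contradiction, because a feasible set of size $r$ is a basis and hence good.

Assume the claim for some $i<r$, so that $t\ge3$. Since $\Gamma(X)$ contains no cocircuit, its complement spans $M$. There is therefore a basis $B$ with $X\subseteq B\subseteq S-\Gamma(X)$. Let $w^*$ give weight $t$ to the free elements of $B$ and weight $t-1$ to the other free elements. All bases containing $X$ have the same non-free elements and the same number of free ones, so $B$ is the unique heaviest of them. The rule must return $B$. Its next item is thus $(b,w^*(b))$ for some $b\in B\cap ext(X)$, and $X+b$ is bad.

Let $y\ne b$ be a free element of $ext(X)$, and let $j\in\{1,\ldots,t-2\}$. Suppose that $(y,j)$ precedes $(b,w^*(b))$ in the order used at this step. After we lower $w^*(y)$ to $j$, the rule chooses $y$ and ends with an optimal basis $B'\supseteq X+y$. As $y$ is not a coloop, $B'-y+z$ is a basis for some $z\notin B'$. This element $z$ is free and has weight at least $t-1>j$, contradicting the optimality of $B'$.

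Every such item $(y,j)$ therefore follows $(b,w^*(b))$. So do the items of any other coloops in $ext(X)$, whose weights are unchanged. Fixing the weight of $b$ at $w^*(b)$ establishes the claim for $X+b$, with $t-2$ in place of $t$.

*Q.E.D.*

**Example 4.** The three kinds of algorithm have different power. The system with feasible sets $\emptyset,\{a\},\{b\},\{a,b\},\{b,c\}$, taken from [13], is not a matroid embedding. Its language contains one, with basic words $ba$ and $bc$, so a selection rule solves it.

On $\{a,b,c,d\}$, let the feasible sets be $\emptyset,\{a\},\{c\},\{a,b\},\{c,d\}$, and all triples. The hereditary closure is the uniform matroid of rank three, so a priority algorithm solves this system. The cocircuits are the pairs, while $\{a\}$ and $\{c\}$ each have a single extension. Both are bad, hence so is $\emptyset$, and no selection rule solves the system. □

## 6 Conclusion

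The theorem of Helman, Moret, and Shapiro is the case $f=0$ of a characterization that holds for the linear perturbations of any objective. The best-in rule is optimal exactly when the final values form a valuated matroid and each step compares the entries of one of its covectors. When the algorithm may be any priority algorithm and the weights are unrestricted, the solvable problems are exactly the valuated Δ-matroids, and bounded-error randomization adds none.

Several questions remain. Lemma 3 gives a necessary condition for algorithms with positive delay, but we have no matching sufficient condition. Theorem 4 covers only deterministic selection rules, and we do not know whether randomized ones solve more systems. Finally, the algorithm of Theorem 2 needs a reference point $v$ in each round, and it would be useful to know how efficiently such a point can be found from an oracle for $\omega$.
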